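\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Spectral Metric Learning in Multi-View Data:\\ A Short Proof by Gaussian Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spectral method can learn a Mahalanobis distance from unlabeled multi-view data. Wang (2023) bounded its error under a latent factor model, using a six-term decomposition, decoupling, truncation and two matrix Bernstein inequalities. We give a short, self-contained proof that uses none of these. We bound the moments of the error in a fixed pair of directions, and then let the two directions be Gaussian. The resulting inequality handles both target distances. It yields the full theorem, with a weaker condition on the sample size and with the logarithm added to the dimensions instead of multiplying them. As a complement, we derive the corresponding lower bounds from a single construction.
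\end{abstract}

\section{Introduction}
\label{sc:intro}

\subsection{Learning a Distance from Multi-View Data}

When each sample is recorded several times, the data indicate which points ought to be close, even if no labels are available. \citet{wang} studies this form of self-supervision under the model
$$
X_{i,j}=BZ_i+\epsilon_{i,j},\qquad i=1,\ldots,m,\quad j=1,\ldots,n,
$$
in which the $n$ views $X_{i,j}\in\RR^d$ of the $i$th sample share a latent variable $Z_i\in\RR^K$. That paper identifies two target distances, one given by $BB^T$ and the other by the projection onto the column space of $B$. It analyzes their effect on classification, testing, clustering and sample identification, and it estimates both from the leading eigenvalues and eigenvectors of an unbiased estimator $\hat R$ of $BB^T$.

The paper contains several theorems. We take as its main theorem the error bound for these two estimators (Theorem~5, in the numbering of the arXiv version), on which its conclusions about the sufficient amount of unlabeled data rest. Our purpose is to prove that theorem simply. We do not revisit the results on individual downstream tasks, which take the distance or its accuracy as given.

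\subsection{Spectral Methods and Matrix Concentration}

The difficulty is that the error involves two dimensions. The signal must be charged only for $K$ and the noise for $d$, while $m$ may be far smaller than $d$. A single union bound over the unit sphere of $\RR^d$ loses this distinction. The original proof splits $\hat R-BB^T$ into six random matrices. It controls them by decoupling for $U$-statistics, an Orlicz-norm matrix Bernstein inequality, a truncated matrix Bernstein inequality and a theorem on sample covariance matrices.

We know of no other proof of the theorem, but several results are close. \citet{duchi} recover a subspace from repeated observations with non-isotropic noise, by combining a spectral norm bound with the Davis--Kahan theorem. For independent observations, \citet{kl} use generic chaining to bound the error of the sample covariance matrix in terms of the effective rank. \citet{zh} gives an elementary proof of their upper bound, based on the variational formula for entropy and a pair of truncated Gaussian vectors. \citet{csa} prove effective-rank bounds for sample cross-covariances. Our Proposition~\ref{prop:key} is an inequality of this last type for $\hat R$. Quoting such a result would only move the work elsewhere, so we prove it directly.

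\subsection{A Gaussian Averaging Perspective}

If $H$ is a fixed matrix, $g$ and $g'$ are independent standard Gaussian vectors and $p$ is even, then
$$
\|H\|^p\le (2e/p)^p\,\EE(g^THg')^p.
$$
For random $H$, exchanging the two expectations turns a moment bound for the scalar $x^THy$ into one for $\|H\|$. Traces arise when $g$ and $g'$ are integrated out, and they put $K$ and $d$ in the right places. Signal and noise therefore need no separate treatment, and no net, chaining, change of measure or truncation is required. Table~\ref{tb:compare} compares the two proofs.

\begin{table}[h!]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline\hline
Step & \citet{wang} & This paper\\
\hline
error matrix & six terms & not decomposed\\
dependent summands & decoupling theorem & triangle inequality\\
spectral norm & three matrix concentration bounds & Fubini's theorem\\
dimension factors & $K\log(d+m)$, $d\log(d+m)$ & $K+t$, $d+t$\\
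\hline\hline
\end{tabular}
\caption{Ingredients of the two proofs. The original confidence level corresponds to $t=5\log(d+m)$.}
\label{tb:compare}
\end{table}

The individual devices are known. Writing a $U$-statistic as an average of sums of independent terms is due to \citet{hoeffding}; see \citet{ke} for its use in covariance estimation. Expressing moments of a Euclidean norm through a Gaussian direction is classical and appears, for example, in \citet{paouris}. The use of one Gaussian vector on each side of the matrix follows \citet{zh}, with moments taking the place of entropy. The final eigenvector step is the simplest case of the argument of \citet{dk}. Our contribution is to show that these devices suffice for the whole theorem.

Section~\ref{sc:model} sets up the model, Section~\ref{sc:spectral} states the results, and Section~\ref{sc:conclusion} concludes. The Supplementary Material after the references contains all proofs.

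\section{The Latent Factor Model}
\label{sc:model}

Let $m,n\ge2$. We observe $X_{i,j}=BZ_i+\epsilon_{i,j}$, where all the vectors $Z_i$ and $\epsilon_{i,j}$ are independent. The $Z_i$ are identically distributed with ${\rm Var}(Z_i)=I_K$, and $\EE\epsilon_{i,j}=0$. The matrix $B\in\RR^{d\times K}$ satisfies
$$
B^TB=\Lambda={\rm diag}(\lambda_1,\ldots,\lambda_K),\qquad \lambda_1\ge\ldots\ge\lambda_K>0,
$$
so $K\le d$. Put $U=B\Lambda^{-1/2}$ and $\kappa=\lambda_1/\lambda_K$. The model of \citet{wang} also has conditions on labels, on densities and on the independence of two components of the noise. We do not need them.

For symmetric $M$, let $D_M(x,y)=(x-y)^TM(x-y)$. The target distances $D^\ast$ and $D^{\ast\ast}$ correspond to
$$
M^\ast=BB^T\qquad{\rm and}\qquad M^{\ast\ast}=UU^T.
$$
The loss is
$$
\Delta(D_M,D_{M'})=\sup_{\|x-y\|\le1}|D_M(x,y)-D_{M'}(x,y)|=\|M-M'\|,
$$
where $\|\cdot\|$ denotes the Euclidean or the spectral norm. For a real random variable $\zeta$, we write $\|\zeta\|_{L_p}=(\EE|\zeta|^p)^{1/p}$.

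\section{Accuracy of Spectral Metric Learning}
\label{sc:spectral}

\subsection{The Spectral Estimators}

With $\bar X_i=n^{-1}\sum_jX_{i,j}$ and sums over ordered pairs, define\footnote{This equals the linear-time formula for $\hat R$ in Section~5.2 of \citet{wang}. It also equals the symmetrized formula there, when those sums run over unordered pairs, as unbiasedness requires.}
\begin{equation}
\label{eq:R}
\hat R=\frac1{mn(n-1)}\sum_i\sum_{j\ne j'}X_{i,j}X_{i,j'}^T-\frac1{m(m-1)}\sum_{i\ne i'}\bar X_i\bar X_{i'}^T.
\end{equation}
Let $\hat\lambda_1\ge\ldots\ge\hat\lambda_d$ be the eigenvalues of this symmetric matrix. Put $\hat\Lambda={\rm diag}(\hat\lambda_1,\ldots,\hat\lambda_K)$, and let the columns of $\hat U\in\RR^{d\times K}$ be corresponding orthonormal eigenvectors. The estimators are
$$
\hat M^\ast=\hat U\hat\Lambda\hat U^T\qquad{\rm and}\qquad\hat M^{\ast\ast}=\hat U\hat U^T.
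$$
We work under the same tail conditions as the original theorem.

\begin{assumption}
\label{ap:subg}
The number $K$ is known, and there is $\sigma>0$ such that, for all $a\in\RR^d$ and $b\in\RR^K$,
$$
\EE e^{a^T\epsilon_{i,j}}\le e^{\sigma^2\|a\|^2/2}\qquad{\rm and}\qquad\EE e^{b^T(Z_i-\EE Z_i)}\le e^{\|b\|^2/2}.
$$
\end{assumption}

Signal and noise enter the analysis through one matrix,
$$
\Omega=BB^T+\tau^2I_d,\qquad{\rm where}\quad\tau^2=\frac{\sigma^2}{\lfloor n/2\rfloor}\le\frac{3\sigma^2}{n}.
$$
For a matrix $A$ with $d$ columns, let
$$
\phi_p(A)=\Tr(A\Omega A^T)+p\|A\Omega A^T\|.
$$
The next proposition is the only probabilistic input to the main theorem.

\begin{proposition}
\label{prop:key}
Consider the model of Section~\ref{sc:model} under Assumption~\ref{ap:subg}. Let $A_1,A_2$ be fixed matrices with $d$ columns, and let $p$ be an even integer with $2\le p\le m$. With probability at least $1-e^{-p}$,
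$$
\|A_1(\hat R-BB^T)A_2^T\|\le180\sqrt{\frac{\phi_p(A_1)\phi_p(A_2)}{pm}}.
$$
\end{proposition}

\subsection{Upper and Lower Bounds}

Three choices of $(A_1,A_2)$ give the main result.

\begin{theorem}
\label{thm:upper}
There are absolute constants $c$ and $C$ for which the following holds in the model of Section~\ref{sc:model} under Assumption~\ref{ap:subg}. If $t\ge1$ and $m\ge c\{K+t+d\sigma^2/(n\lambda_1)\}$, then with probability at least $1-e^{-t}$,
$$
\Delta(D^\ast,D_{\hat M^\ast})\le\frac C{\sqrt m}\left[\sqrt{K+t}\,\lambda_1+\sigma\sqrt{\frac{(d+t)\lambda_1}n}+\sigma^2\frac{\sqrt{d+t}}n\right].
$$
If moreover $m\ge c(K+t)\sigma^4/(n\lambda_K)^2$, then with probability at least $1-2e^{-t}$,
$$
\Delta(D^{\ast\ast},D_{\hat M^{\ast\ast}})\le C\sqrt{\frac{d+t}m}\left[\sigma\sqrt{\frac\kappa{n\lambda_K}}+\frac{\sigma^2}{n\lambda_K}\right].
$$
\end{theorem}

Take $t=5\log(d+m)$. Since $\log(d+m)>1$, we have $K+t\le6K\log(d+m)$ and $d+t\le6d\log(d+m)$. Together with $K\le d$ and $1/\lambda_1\le\kappa/\lambda_K$, this shows that \eqref{eq:size} below implies both conditions of Theorem~\ref{thm:upper}, and it gives the original bounds.

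\begin{corollary}[Theorem~5 of \citealp{wang}]
\label{cor:wang}
In the setting of Theorem~\ref{thm:upper}, let $\kappa$ be bounded and suppose that
\begin{equation}
\label{eq:size}
m\ge6c\log(d+m)\left(K+\frac{d\kappa\sigma^2}{n\lambda_K}+\frac{d\sigma^4}{n^2\lambda_K^2}\right).
\end{equation}
With probability at least $1-3/(d+m)^5$, both of the following hold:
\begin{align*}
\Delta(D^\ast,D_{\hat M^\ast})&\lesssim\sqrt{\frac{\log(d+m)}m}\left[\sqrt K\lambda_1+\sigma\sqrt{\frac{d\lambda_1}n}+\sigma^2\frac{\sqrt d}n\right],\\
\Delta(D^{\ast\ast},D_{\hat M^{\ast\ast}})&\lesssim\sqrt{\frac{\log(d+m)}m}\left[\sigma\sqrt{\frac d{n\lambda_K}}+\sigma^2\frac{\sqrt d}{n\lambda_K}\right].
\end{align*}
The first implied constant is absolute, and the second is an absolute multiple of $\sqrt\kappa$.
\end{corollary}

The original statement allows failure probability $6/(d+m)^5$ for each bound. For the first bound it also imposes a stronger condition, with $\kappa^2K\log(d+m)$ in place of the term $K$ in \eqref{eq:size}. Corollary~\ref{cor:wang} thus contains it in full.

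We complement the main theorem with a version of its converse, Theorem~6 of \citet{wang}; see \citet{cmw} for earlier lower bounds in spiked covariance models. Fix $\kappa_0>1$, and let $\mathcal B_0(\nu)$ consist of the $d\times K$ matrices whose squared singular values lie in $[\nu,\kappa_0\nu]$.

\begin{theorem}
\label{thm:lower}
Let $Z_i\sim N(0,I_K)$, $\epsilon_{i,j}\sim N(0,\sigma^2I_d)$, $m\ge K$ and $d\ge2K$. Put $\psi=\sqrt{d/m}\,\{\sigma/\sqrt{n\nu}+\sigma^2/(n\nu)\}$. With constants depending only on $\kappa_0$, and infima over all estimators,
\begin{align*}
\inf_{\hat M}\sup_{B\in\mathcal B_0(\nu)}\EE\|\hat M-M^\ast\|&\gtrsim\nu\sqrt{K/m}+\nu\min(\psi,1),\\
\inf_{\hat M}\sup_{B\in\mathcal B_0(\nu)}\EE\|\hat M-M^{\ast\ast}\|&\gtrsim\min(\psi,1).
\end{align*}
\end{theorem}

When $\psi\le1$, these are the rates in Theorem~\ref{thm:upper} for fixed $t$. The original lower bounds are written with $\psi$ in place of $\min(\psi,1)$, over a class containing $\mathcal B_0(\tilde\nu)$ for every $\tilde\nu\ge\nu$. The one for $M^\ast$ follows from ours by letting $\tilde\nu\to\infty$. The one for $M^{\ast\ast}$ needs the minimum, since $\hat M=0$ has error $1$.

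\section{Conclusion}
\label{sc:conclusion}

The accuracy of spectral metric learning follows from a scalar moment bound, averaged over two Gaussian directions. The multi-view structure is used once, to express $\hat R$ as an average of sample cross-covariance matrices. That step relies on the independence of the noise across views. Views with dependent noise can bias $\hat R$ and would call for a different analysis.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\def\thesection{S\arabic{section}}
\def\theequation{S\arabic{equation}}

\begin{center}
\textbf{\LARGE Supplementary Material}
\end{center}

\section{Proofs}

The proof of the main theorem consists of Sections~\ref{sc:pfkey} and~\ref{sc:pfupper} and the two scalar lemmas in Section~\ref{sc:lemma}. Throughout, $W=\hat R-BB^T$.

\subsection{Proof of Proposition~\ref{prop:key}}
\label{sc:pfkey}

\paragraph{Step 1: averaging over relabelings}
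Let $m_0=\lfloor m/2\rfloor$ and $n_0=\lfloor n/2\rfloor$. A relabeling $\pi$ consists of a permutation of the samples and, for each sample, a permutation of its views. After relabeling, let $V_i$ be the mean of the first $n_0$ views of sample $i$, and $V_i'$ the mean of the next $n_0$. Define
$$
\xi_l=\frac{V_{2l-1}-V_{2l}}{\sqrt2},\qquad
\xi_l'=\frac{V'_{2l-1}-V'_{2l}}{\sqrt2},\qquad
R_\pi=\frac1{m_0}\sum_{l=1}^{m_0}\xi_l(\xi_l')^T.
$$
Averaging over the permutations of views turns $V_i(V_i')^T$ into $\sum_{j\ne j'}X_{i,j}X_{i,j'}^T/\{n(n-1)\}$. For $i\ne i'$, it turns $V_i(V_{i'}')^T$ into $\bar X_i\bar X_{i'}^T$. Expanding $\xi_l(\xi_l')^T$ and averaging also over the permutations of samples, we obtain \eqref{eq:R}. Hence $\hat R$ is the average of the matrices $R_\pi$.

\paragraph{Step 2: fixed directions}
Fix $\pi$. The pairs $(\xi_l,\xi_l')$ are independent. The vectors $\xi_l$ and $\xi_l'$ share the centered signal $B(Z_{2l-1}-Z_{2l})/\sqrt2$ and involve disjoint sets of noise vectors, so $\EE\xi_l(\xi_l')^T=BB^T$. By independence and Assumption~\ref{ap:subg},
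$$
\EE e^{x^T\xi_l}\le\exp\left(\frac{\|B^Tx\|^2}2+\frac{\sigma^2\|x\|^2}{2n_0}\right)=e^{x^T\Omega x/2}\qquad(x\in\RR^d),
$$
and likewise for $\xi_l'$. If $x^T\Omega x=y^T\Omega y=1$, Lemma~\ref{lm:product} applied to $(x^T\xi_l,y^T\xi_l')$ gives $\|x^T(R_\pi-BB^T)y\|_{L_p}\le12\sqrt{p/m}$. By Step~1, the triangle inequality in $L_p$ and homogeneity,
\begin{equation}
\label{eq:fixed}
\|x^TWy\|_{L_p}\le12\sqrt{p/m}\,\sqrt{(x^T\Omega x)(y^T\Omega y)}\qquad(x,y\in\RR^d).
\end{equation}

\paragraph{Step 3: Gaussian directions}
Let $g,g'$ be standard Gaussian vectors, independent of each other and of the data. The $p$th moment of $N(0,1)$ is $\mu_p=(p-1)!!\ge(p/2)!\ge\{p/(2e)\}^{p/2}$. A fixed matrix $H$ with leading right singular vector $v$ satisfies $\|Hg'\|\ge\|H\|\,|v^Tg'|$, so
$$
\EE(g^THg')^p=\mu_p\,\EE\|Hg'\|^p\ge\mu_p^2\|H\|^p\ge\left(\frac p{2e}\right)^p\|H\|^p.
$$
Apply this to $H=A_1WA_2^T$, conditionally on the data. Then integrate over the data first, using \eqref{eq:fixed} with $x=A_1^Tg$ and $y=A_2^Tg'$:
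\begin{align*}
\EE\|A_1WA_2^T\|^p
&\le\left(\frac{2e}p\right)^p\EE(g^TA_1WA_2^Tg')^p\\
&\le\left(\frac{24e}{\sqrt{pm}}\right)^p\EE(g^TA_1\Omega A_1^Tg)^{p/2}\;\EE(g'^TA_2\Omega A_2^Tg')^{p/2}\\
&\le\left(24e\sqrt{\frac{\phi_p(A_1)\phi_p(A_2)}{pm}}\right)^p.
\end{align*}
The last line is Lemma~\ref{lm:gauss}. Markov's inequality finishes the proof, since $24e^2<180$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{sc:pfupper}

Put $\omega=\|\Omega\|=\lambda_1+\tau^2$ and $r=\Tr(\Omega)/\omega$, so that $1\le r\le\min(d,K+d\tau^2/\omega)$. Let $p$ be the smallest even integer with $p\ge r+t$. For $c\ge6$,
$$
p\le2(r+t)\le m\qquad{\rm and}\qquad\phi_p(I_d)=(r+p)\omega\le2p\omega.
$$

\subsubsection{Bound for $\hat M^\ast$}

Since $BB^T$ is positive semi-definite of rank $K$, Weyl's inequality gives $|\hat\lambda_k|\le\|W\|$ for $k>K$. Thus $\|\hat M^\ast-\hat R\|\le\|W\|$. By Proposition~\ref{prop:key} with $A_1=A_2=I_d$, with probability at least $1-e^{-t}$,
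$$
\|\hat M^\ast-M^\ast\|\le2\|W\|\le720\sqrt{p\omega^2/m}.
$$
Using $\omega^2\le\lambda_1^2+2\tau^2\omega$ and $K\le d$, we have
$$
p\omega^2\le2(K+t)\omega^2+2d\tau^2\omega\le2(K+t)\lambda_1^2+6(d+t)(\tau^2\lambda_1+\tau^4).
$$
As $\tau^2\le3\sigma^2/n$, this is the first claim.

\subsubsection{Bound for $\hat M^{\ast\ast}$}

\paragraph{Step 1: the $K$th eigenvalue}
Let $B^+=\Lambda^{-1/2}U^T$, so that $B^+B=I_K$ and $B^+\Omega(B^+)^T=I_K+\tau^2\Lambda^{-1}$. Let $q$ be the smallest even integer with $q\ge K+t$. Then $q\le2(K+t)\le m$ and $\phi_q(B^+)\le2q(1+\tau^2/\lambda_K)$. By Proposition~\ref{prop:key} with $A_1=A_2=B^+$, with probability at least $1-e^{-t}$,
$$
\|B^+\hat R(B^+)^T-I_K\|\le360\left(1+\frac{\tau^2}{\lambda_K}\right)\sqrt{\frac qm}\le\frac12.
$$
The last inequality follows from the two conditions on $m$ when $c$ is a large absolute constant. On this event $U^T\hat RU\succeq\Lambda/2$, and the min-max principle gives $\hat\lambda_K\ge\lambda_K/2$.

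\paragraph{Step 2: the eigenspace}
Let $Q=I_d-UU^T$. Since $QB=0$, we have $\phi_p(Q)\le(d+p)\tau^2\le3(d+t)\tau^2$. By Proposition~\ref{prop:key} with $A_1=Q$ and $A_2=I_d$, with probability at least $1-e^{-t}$,
$$
\|QW\|\le180\sqrt{6(d+t)\tau^2\omega/m}.
$$
The identity $QB=0$ also gives $Q\hat U\hat\Lambda=Q\hat R\hat U=QW\hat U$. The projections $\hat U\hat U^T$ and $UU^T$ have equal rank, so the norm of their difference is $\|Q\hat U\|$, the sine of the largest principal angle. On the intersection of the two events,
$$
\|\hat M^{\ast\ast}-M^{\ast\ast}\|=\|QW\hat U\hat\Lambda^{-1}\|\le\frac{2\|QW\|}{\lambda_K}
\le360\sqrt{\frac{6(d+t)}m}\left[\tau\sqrt{\frac\kappa{\lambda_K}}+\frac{\tau^2}{\lambda_K}\right].
$$
This is the second claim.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use Assouad's method \citep{yu}. Let $\rho=\sigma^2/n$. The residuals $X_{i,j}-\bar X_i$ are independent of the means and their law does not involve $B$. Divergences may therefore be computed from the $m$ vectors $\bar X_i\sim N(0,BB^T+\rho I_d)$. The law of the data and both targets depend only on $BB^T$, so we may use matrices $B$ whose columns are not orthogonal.

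\paragraph{Step 1: perturbing one column}
Let $J=\{1,\ldots,K\}$ with $s_J=\nu$, or $J=\{K+1,\ldots,d\}$ with $s_J=\rho$. Put $\nu'=\sqrt{\kappa_0}\,\nu$, and let $e_1,\ldots,e_d$ be the standard basis. For $\theta\in\{-1,1\}^J$, define
$$
B_\theta=\sqrt{\nu'}\,(w,e_2,\ldots,e_K),\qquad w=e_1+\frac\delta{\sqrt{|J|}}\sum_{j\in J}\theta_je_j.
$$
The singular values of $B_\theta/\sqrt{\nu'}$ lie in $[1-\delta,1+\delta]$. Hence $B_\theta\in\mathcal B_0(\nu)$ once $\delta\le1/2$ is small in terms of $\kappa_0$.

The first column of $M^\ast/\nu'-I_d$ is $w_1w-e_1$. For $j\in J$, its $j$th entry has sign $\theta_j$ and absolute value at least $\delta/(2\sqrt{|J|})$. For the second choice of $J$, the same is true of $M^{\ast\ast}e_1=w/(1+\delta^2)$. An estimator of $M^\ast/\nu'$ or $M^{\ast\ast}$ thus yields a guess of each $\theta_j$. If $N$ guesses are wrong, its error in spectral norm is at least $(\delta/2)\sqrt{N/|J|}\ge\delta N/(2|J|)$.

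\paragraph{Step 2: neighboring hypotheses}
Suppose $\theta,\theta'$ differ only at $j$. Let $b,b'$ be the first columns of $B_\theta,B_{\theta'}$, and let $G,G'$ be the two covariance matrices of $\bar X_i$. Then $G-G'=b(b-b')^T+(b-b')(b')^T$ and $b-b'=\pm2\delta\sqrt{\nu'/|J|}\,e_j$. Moreover,
$$
b^TG^{-1}b\le\frac{\|b\|^2}{\|b\|^2+\rho}\le\frac{\kappa_0\nu}{\nu+\rho}\qquad{\rm and}\qquad e_j^TG^{-1}e_j\le\frac1{s_J},
$$
and likewise for $b',G'$. Here we used $G\succeq bb^T+\rho I_d$ and, for the first choice of $J$, that $e_j$ lies in the column space of $B_\theta$. The sum of the two Kullback--Leibler divergences is therefore
$$
\frac m2\left\|G^{-1/2}(G-G')(G')^{-1/2}\right\|_F^2\le\frac{8\kappa_0^{3/2}m\delta^2\nu^2}{|J|s_J(\nu+\rho)}.
$$
Take $\delta=c_0\sqrt{K/m}$ for the first choice of $J$. Take $\delta=c_0\min(\psi,1)$ for the second, where $|J|\ge d/2$ and $\psi^2\le2d\rho(\nu+\rho)/(m\nu^2)$. For small $c_0=c_0(\kappa_0)$, the display is at most $1/2$, and so is the total variation distance, by Pinsker's inequality. Under uniform $\theta$, each guess is then wrong with probability at least $1/4$, and Step~1 gives an expected error of at least $\delta/8$. The second choice of $J$ proves the claim for $M^{\ast\ast}$. Averaging the bounds from the two choices proves the claim for $M^\ast$.\qed

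\subsection{Lemmas}
\label{sc:lemma}

Both lemmas are standard scalar computations.

\begin{lemma}
\label{lm:product}
Let $m\ge2$ and $m_0=\lfloor m/2\rfloor$. Let $(\zeta_l,\zeta_l')$, $l=1,\ldots,m_0$, be independent pairs with $\EE e^{s\zeta_l}\le e^{s^2/2}$ and $\EE e^{s\zeta_l'}\le e^{s^2/2}$ for all real $s$. The two members of a pair may be dependent. For $1\le p\le m$,
$$
\left\|\frac1{m_0}\sum_{l=1}^{m_0}(\zeta_l\zeta_l'-\EE\zeta_l\zeta_l')\right\|_{L_p}\le12\sqrt{\frac pm}.
$$
\end{lemma}

\begin{proof}
For an independent $\gamma\sim N(0,1)$, we have $\EE e^{\zeta_l^2/4}=\EE e^{\gamma\zeta_l/\sqrt2}\le\EE e^{\gamma^2/4}=\sqrt2$, and likewise for $\zeta_l'$. Put $T_l=\zeta_l\zeta_l'/4$. Since $|T_l|\le\{\zeta_l^2+(\zeta_l')^2\}/8$, the Cauchy--Schwarz inequality gives $\EE e^{|T_l|}\le\sqrt2$. For $|s|\le1$, the exponential series gives
$$
\EE e^{sT_l}\le1+s\EE T_l+s^2(\EE e^{|T_l|}-1)\le e^{s\EE T_l+s^2/2}.
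$$
With $S=\sum_l(T_l-\EE T_l)$ and $s=\sqrt{p/m}$, it follows that $\EE e^{s|S|}\le2e^{m_0s^2/2}\le2e^{p/4}\le e^p$. Since $u^p\le(p/e)^pe^u$ for $u\ge0$, we get $\|S\|_{L_p}\le p/s=\sqrt{pm}$. Multiply by $4/m_0\le12/m$.
\end{proof}

\begin{lemma}
\label{lm:gauss}
If $g$ is a standard Gaussian vector, $G$ is positive semi-definite and $p\ge2$ is even, then
$$
\EE(g^TGg)^{p/2}\le(\Tr G+p\|G\|)^{p/2}.
$$
\end{lemma}

\begin{proof}
Let $F=g^TGg$, so that $\EE F=\Tr G$. Apply Gaussian integration by parts, $\EE[g^Tf(g)]=\EE[{\rm div}f(g)]$, to $f(g)=F^{j-1}Gg$. For $2\le j\le p/2$, since $G^2\preceq\|G\|G$,
$$
\EE F^j=(\Tr G)\,\EE F^{j-1}+2(j-1)\,\EE\big[F^{j-2}g^TG^2g\big]\le(\Tr G+p\|G\|)\,\EE F^{j-1}.
$$
The claim follows by induction on $j$.
\end{proof}

\end{document}
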